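\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\erf}{erf}

\begin{document}
\title{Short Proofs of Corrected Capacity Bounds for\\ Joint Time and Concentration Modulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In joint time and concentration (JTAC) modulation, a molecular transmitter encodes data in both the instant and the size of a release. Mirkarimi, Mirmohseni and Nasiri-Kenari stated closed form bounds on the capacity of the resulting Poisson channel. Their Theorem~1, a lower bound for zero background noise and average-to-peak ratio $\alpha<1/3$, is false as printed, and we give counterexamples. We prove that it holds in this whole parameter range once the sign of one term is reversed, and that it holds as printed under an explicit condition. Both statements follow from a stronger bound, which also improves the zero-noise Lapidoth--Moser bound on which their argument is modeled. The proof applies a backward channel taken from work of Martinez. It needs one Gaussian integral and the mean and variance of a Poisson variable, and it estimates no entropy. Under the same assumptions we obtain a lower bound that includes the timing information. Finally, for positive background noise we give a short proof of their upper bound, under the condition $\alpha\le 1/2$ used in their derivation.
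\end{abstract}

\section{Introduction}
In diffusion based molecular communication, a message can be carried by the number of released molecules or by the time of their release; see \cite{survey} for a survey. The first option leads to Poisson channels \cite{aminian} and the second to timing channels with L\'evy noise \cite{farsad}. Mirkarimi, Mirmohseni and Nasiri-Kenari \cite{jtac} combined the two in JTAC modulation, and stated three lower bounds and one upper bound on its capacity. We take the first of these, \cite[Theorem~1]{jtac}, as their main theorem.

The argument given for it follows Lapidoth and Moser \cite{LM}, who studied the scalar Poisson channel under peak and average constraints. In that method, the output entropy is bounded below through the data processing inequality for divergence, the Poisson entropy is bounded above by comparison with a Gaussian, and the resulting error term is integrated against the input density. For an average constraint alone, Martinez \cite{martinez} found a shorter route: he showed that a modified minimum-distance decoder achieves $\frac12\log(1+\mathcal E)$ with a gamma input of mean $\mathcal E$. For a peak constraint alone, the high-peak expansion of the capacity has recently been obtained to all orders \cite{fan}.

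Our observation is that Martinez's decoder defines a backward channel which can be kept unchanged when the input is truncated to meet a peak constraint. Its ratio to the input density of \cite{LM} has a logarithm whose expectation can be computed exactly. This removes both entropy estimates and the error term. The results are as follows, where $\alpha$ is the average-to-peak ratio.

1) For zero background noise and $0<\alpha<1/3$, we prove a lower bound based on a single observation sub-interval (Theorem~\ref{thm:main}). It is at least as large as the corresponding bound of \cite{LM}.

2) The printed form of \cite[Theorem~1]{jtac} cannot be proved in full, because it is false (Proposition~\ref{prop:false}). Theorem~\ref{thm:main} implies it under an explicit condition, and implies it with no extra condition once its term $-\log k$ is replaced by $+\log k$ (Corollary~\ref{cor:source}). No smaller coefficient of $\log k$ is valid in general.

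3) The second lower bound of \cite{jtac} is also false, and the third contains a constant that is not determined. In their place we prove, under the assumptions of item~1, a different bound that uses all sub-intervals and includes the timing information (Theorem~\ref{thm:joint}).

4) For positive background noise, we prove the upper bound \cite[Theorem~4]{jtac} in the full range $\alpha\le1/2$ assumed in its derivation (Theorem~\ref{thm:upper}).

Section~\ref{sec:model} fixes the model. Sections~\ref{sec:lower} and~\ref{sec:upper} contain the lower and upper bounds. Section~\ref{sec:counter} gives the counterexamples, and Section~\ref{sec:conclusion} concludes.

\textbf{Notation}: Logarithms are natural. We write $H$ for discrete entropy, $D_{KL}$ for Kullback--Leibler divergence, $\varphi(z)=e^{-z^2/2}/\sqrt{2\pi}$, and $\erf x=\frac{2}{\sqrt\pi}\int_0^xe^{-t^2}dt$.

\section{System Model}\label{sec:model}
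We use the Poisson model of \cite{jtac}.

Transmitter: In a slot of length $T_s$, the transmitter chooses a release time $T_x=J\sigma_x$, where $J\in\{0,\dots,m-1\}$ and $(m-1)\sigma_x<T_s$. It also chooses a concentration $X$, subject to
\begin{equation}\label{eq:constraints}
0\le X\le M,\qquad E\{X\}\le E_m=\alpha M .
\end{equation}

Receiver: The slot consists of $n$ sub-intervals of length $t_b=T_s/n$. The travel time of a molecule has the L\'evy distribution function $F(t)=1-\erf\sqrt{c/(2t)}$ for $t>0$, with $F(t)=0$ for $t\le0$. Thus a molecule released at time $j\sigma_x$ arrives in sub-interval $i$ with probability
\[
p_{ij}=F(it_b-j\sigma_x)-F((i-1)t_b-j\sigma_x).
\]
Given $X=x$ and $J=j$, the counts $\mathbf Y=(Y_1,\dots,Y_n)$ are independent, and $Y_i$ is Poisson with mean $xp_{ij}+\lambda_0$. Here $\lambda_0\ge0$ is the background noise.

With suprema over all input laws satisfying \eqref{eq:constraints}, let
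\[
C=\sup I(X,J;\mathbf Y),\qquad C_i=\sup I(X,J;Y_i).
\]
Then $C$ is the capacity, and $C\ge\max_iC_i$. We also put
\[
p_i^*=\max_jp_{ij},\qquad A_i=Mp_i^*,\qquad p_j'=\sum_{i=1}^np_{ij}>0 .
\]

\section{Lower Bounds on Channel Capacity}\label{sec:lower}
For $t>0$, let
\[
Z(t)=\int_0^1\frac{e^{-tu}}{\sqrt u}\,du=\sqrt{\frac\pi t}\,\erf\sqrt t .
\]
As in \cite{LM,jtac}, the input will be $X=MU$, where $U$ has density
\begin{equation}\label{eq:f}
f(u)=\frac{e^{-\mu u}}{Z\sqrt u},\qquad 0<u<1,\qquad Z=Z(\mu),
\end{equation}
and $\mu>0$ solves
\begin{equation}\label{eq:mu}
\alpha=\frac1{2\mu}-\frac{e^{-\mu}}{\sqrt{\pi\mu}\,\erf\sqrt\mu}.
\end{equation}
Integration by parts gives $Z=2e^{-\mu}+2\mu Z\,E\{U\}$, so \eqref{eq:mu} says that $E\{U\}=\alpha$. As a function of $\mu$, this mean has derivative $-\mathrm{Var}(U)$ and decreases from $1/3$ to $0$. Hence \eqref{eq:mu} has a positive solution exactly when $0<\alpha<1/3$. This is therefore also the range of \cite[Theorem~1]{jtac}, which defines $\mu$ in the same way. Finally, let
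\begin{equation}\label{eq:L}
L(A)=\frac12\log\frac{A}{2\pi e}+\log Z+\alpha\mu .
\end{equation}

\subsection{First lower bound}
Here the receiver uses the count of one sub-interval.

\begin{theorem}\label{thm:main}
Let $\lambda_0=0$ and $0<\alpha<1/3$. For every $i$,
\[
C\ge C_i\ge L(A_i+1/\alpha).
\]
\end{theorem}

\begin{proof}
We use the following backward channel.

\begin{lemma}\label{lem:q}
For every $B>0$ and $y\ge0$, the function
\[
q(u|y)=\sqrt{\frac{B}{2\pi u}}\,\exp\Big(-\frac{(Bu-y)^2}{2Bu}\Big)
\]
is a probability density in $u$ on $(0,\infty)$.
\end{lemma}

\begin{proof}
With $v=\sqrt{Bu}$, the total mass is $2K$, where $K=\int_0^\infty\varphi(v-y/v)\,dv$. If $y=0$, then $2K=1$. If $y>0$, the substitution $v\mapsto y/v$ gives $K=\int_0^\infty\varphi(v-y/v)\,yv^{-2}\,dv$. Adding the two expressions for $K$,
\[
2K=\int_0^\infty\varphi\Big(v-\frac yv\Big)\Big(1+\frac y{v^2}\Big)dv=\int_{-\infty}^\infty\varphi(z)\,dz=1.\qedhere
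\]
\end{proof}

Let $U$ have density \eqref{eq:f}. Given $U$, let $Y$ be Poisson with mean $AU$, where $A\ge0$, and put $B=A+1/\alpha$. The conditional mean and variance of $Y$ both equal $AU$, so
\begin{equation}\label{eq:moment}
E\Big\{\frac{(BU-Y)^2}{BU}\Big\}=\frac{(B-A)^2E\{U\}+A}{B}=\frac{1/\alpha+A}{B}=1 .
\end{equation}
By Lemma~\ref{lem:q}, the difference $I(U;Y)-E\{\log(q(U|Y)/f(U))\}$ is the average divergence of the posterior law of $U$ from $q(\cdot|Y)$, and is nonnegative. The factors $u^{-1/2}$ cancel in $q/f$. Therefore
\begin{equation}\label{eq:scalar}
I(U;Y)\ge\frac12\log\frac B{2\pi}+\log Z+\mu E\{U\}-\frac12E\Big\{\frac{(BU-Y)^2}{BU}\Big\}=L(A+1/\alpha).
\end{equation}
Now send $X=MU$ at a fixed time $j\sigma_x$ with $p_{ij}=p_i^*$. This input satisfies \eqref{eq:constraints}, and \eqref{eq:scalar} applies to $Y=Y_i$ with $A=A_i$.
\end{proof}

\begin{remark}
Bounding mutual information by a backward channel is standard \cite{blahut,BA}. Up to scaling, $q$ is the normalized product of the gamma input in \cite{martinez} and the decoding metric there, raised to the exponent chosen there. The ratio $B/A$ is Martinez's parameter $a$. Lemma~\ref{lem:q} is the classical integral that he quotes from tables, evaluated here by the Cauchy--Schl\"omilch substitution. What we add is the pairing of this $q$ with the truncated input \eqref{eq:f}. The backward channel need not respect the peak constraint, so no truncated normalizing integral has to be computed.
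\end{remark}

\subsection{Deduction of the earlier bounds}
What remains is a comparison of formulas. Fix $i$ with $p_{ij}>0$ for all $j$, and let $k_i=(\sum_j1/p_{ij})^{-1}$. For real $\theta$, define
\begin{align*}
R_i(\theta)={}&\log m+\frac12\log\frac M\mu+\log(\sqrt\pi\erf\sqrt\mu)+\alpha\mu-\log(E_mp_i^*)-m\\
&+\theta\log k_i-\frac12\log(2\pi e)-\frac12\log p_i^*-\delta(A_i),
\end{align*}
where
\begin{equation}\label{eq:delta}
\delta(A)=\frac1Z\bigg(\frac{2\tan^{-1}\sqrt{12A}}{\sqrt{12A}}+\log\Big(1+\frac1{12A}\Big)\bigg)
=\frac1Z\int_0^1\log\Big(1+\frac1{12Av^2}\Big)dv .
\end{equation}
The last equality is an integration by parts. In this notation, \cite[Theorem~1]{jtac} asserts that $C\ge\max_iC_i\ge\max_iR_i(-1)$. Collecting terms gives
\begin{equation}\label{eq:R}
R_i(\theta)=L(A_i)-\delta(A_i)+\log\frac{me^{-m}k_i^{\theta}}{E_m(p_i^*)^2}.
\end{equation}

\begin{corollary}\label{cor:source}
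Let $\lambda_0=0$ and $0<\alpha<1/3$, and let $i$ be any index for which $k_i$ is defined.
\begin{enumerate}
\item[(a)] The printed bound $C_i\ge R_i(-1)$ holds whenever $k_iE_m(p_i^*)^2\ge me^{-m}$.
\item[(b)] The bound with the sign of $\log k_i$ reversed, $C_i\ge R_i(1)$, always holds.
\end{enumerate}
\end{corollary}

\begin{proof}
In case (a), \eqref{eq:R} gives $R_i(-1)\le L(A_i)$, and Theorem~\ref{thm:main} applies. For (b) we need a lower estimate of $\delta$.

\begin{lemma}\label{lem:delta}
For $A>0$ we have $\delta(A)\ge\frac12\log\big(1+\frac1{6\alpha A}\big)$.
\end{lemma}

\begin{proof}
From \eqref{eq:f}, $\Pr(U>u)\ge1-2\sqrt u/Z$. Integrating over $0<u<Z^2/4$ gives $\alpha\ge Z^2/12$. Since $Z\le2$, we may restrict the integral in \eqref{eq:delta} to $(0,Z/2)$, where $\log v$ has average $\log(Z/(2e))$. Jensen's inequality for the convex function $t\mapsto\log(1+e^t)$ then gives
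\[
\delta(A)\ge\frac12\log\Big(1+\frac{e^2}{3AZ^2}\Big)\ge\frac12\log\Big(1+\frac{e^2}{36\alpha A}\Big),
\]
and $e^2>6$.
\end{proof}

Put $\mathcal E=\alpha A_i=E_mp_i^*$. Since $mk_i\le p_i^*$, the last term of \eqref{eq:R} at $\theta=1$ is at most $-1-\log\mathcal E$. Hence
\[
L(A_i+1/\alpha)-R_i(1)\ge\frac12\log\Big(1+\frac1{\mathcal E}\Big)+\frac12\log\Big(1+\frac1{6\mathcal E}\Big)+1+\log\mathcal E\ge1-\frac12\log6>0.\qedhere
\]
\end{proof}

\begin{remark}
For the scalar Poisson channel with no noise, peak $A$ and average $\mathcal E=\alpha A$, where $0<\alpha<1/3$, the lower bound of \cite{LM} reads
\[
L(A)-\delta(A)+(1+\mathcal E)\log(1+1/\mathcal E)-1
\]
in our notation. It never exceeds $L(A+1/\alpha)$, because Jensen's inequality and Lemma~\ref{lem:delta} give
\[
\Big(\mathcal E+\frac12\Big)\log\Big(1+\frac1{\mathcal E}\Big)-1
=\frac12\int_0^1\log\Big(1+\frac{t(1-t)}{\mathcal E(\mathcal E+1)}\Big)dt
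\le\frac12\log\Big(1+\frac1{6\mathcal E}\Big)\le\delta(A).
\]
The equality follows by writing $\mathcal E(\mathcal E+1)+t(1-t)=(\mathcal E+t)(\mathcal E+1-t)$.
\end{remark}

\begin{remark}
Lapidoth and Moser also show that this scalar channel has capacity $L(A)+o(1)$ as $A\to\infty$ with $\alpha\in(0,1/3)$ fixed. Since $Y_i$ depends on the input only through $Xp_{iJ}$, the quantity $C_i$ is that capacity at $A=A_i$. Thus Theorem~\ref{thm:main} is asymptotically exact for $C_i$. Also, $\delta(A)\to0$, so by \eqref{eq:R} the condition in Corollary~\ref{cor:source}(a) is asymptotically sharp: for fixed $\alpha$ and $\gamma<1$, and all large $A_i$, we have $C_i<R_i(-1)$ whenever $k_iE_m(p_i^*)^2\le\gamma me^{-m}$. Their asymptotic result is used only in this remark.
\end{remark}

\subsection{Second lower bound}
A single count gains nothing from varying the release time, since $Xp_{iJ}$ can be reproduced with a fixed $J$. To obtain a timing gain, we let the receiver use the total count for the concentration, and its division among the sub-intervals for the release time. Put
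\[
\pi_{ij}=\frac{p_{ij}}{p_j'},\qquad \rho_{jl}=\sum_{i=1}^n\sqrt{\pi_{ij}\pi_{il}}\le1 .
\]

\begin{theorem}\label{thm:joint}
Let $\lambda_0=0$ and $0<\alpha<1/3$. Then
\[
C\ge\log m+\frac1m\sum_{j=0}^{m-1}\Big(L(Mp_j'+1/\alpha)-\epsilon_j\Big),
\qquad
\epsilon_j=\log\sum_{l=0}^{m-1}\frac{Z\big(\mu+Mp_j'(1-\rho_{jl})\big)}{Z(\mu)} .
\]
\end{theorem}

\begin{proof}
See the Appendix.
\end{proof}

\begin{remark}
Suppose the $m$ profiles $(\pi_{ij})_{i}$ are distinct, so that $\rho_{jl}<1$ for $l\ne j$. Since $Z(t)\le\sqrt{\pi/t}$, we have $\epsilon_j=O(M^{-1/2})$ as $M\to\infty$ with $\alpha$ and the $p_{ij}$ fixed. The release time then contributes the full $\log m$ to the bound in the limit.
\end{remark}

\section{Upper Bound on Channel Capacity}\label{sec:upper}
\begin{theorem}\label{thm:upper}
Let $\lambda_0>0$ and $E_m\le M/2$. Then
\[
C\le\sum_{i=1}^n\frac{E_mp_i^*}{M}(M-E_m)\log\Big(1+\frac{Mp_i^*}{\lambda_0}\Big).
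\]
\end{theorem}

\begin{proof}
Fix an admissible input. Let $S_i=Xp_{iJ}\in[0,A_i]$, and write its mean as $s_i=\beta_iA_i$ with $0\le\beta_i\le\alpha$. Put $g(s)=\log(1+s/\lambda_0)$. For any output law $Q$ we have $I(X,J;\mathbf Y)\le E\{D_{KL}(P_{\mathbf Y|X,J}\|Q)\}$, the difference being $D_{KL}(P_{\mathbf Y}\|Q)$. Take for $Q$ the product of Poisson laws with means $\lambda_0+s_i$. Since $g(s_i)\ge E\{g(S_i)\}$ by concavity,
\[
I(X,J;\mathbf Y)\le\sum_iE\big\{(\lambda_0+S_i)\big(g(S_i)-g(s_i)\big)\big\}\le\sum_iE\{(S_i-s_i)g(S_i)\}.
\]
Now $S_i-s_i\le(1-\beta_i)S_i$ and $0\le g(S_i)\le g(A_i)$. The $i$-th term is therefore at most $\beta_i(1-\beta_i)A_ig(A_i)$. As $\beta_i\le\alpha\le1/2$, this is at most $\alpha(1-\alpha)A_ig(A_i)$, which is the $i$-th term of the claimed bound.
\end{proof}

\begin{remark}
The covariance $E\{(S_i-s_i)g(S_i)\}$ is the symmetrized divergence bound of Aminian et al.\ \cite{aminian}. They obtained the scalar case of the theorem, and also noted that their bound follows from Jensen's inequality. Above, a pointwise inequality replaces the appeal in \cite{jtac} to the optimality of binary inputs. The condition $E_m\le M/2$ appears in the derivation of \cite[Theorem~4]{jtac} but not in its statement. It cannot simply be omitted, since the right side vanishes at $E_m=M$.
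\end{remark}

\section{Counterexamples and a Numerical Example}\label{sec:counter}
In this section $\lambda_0=0$. Comparing the law of $Y_i$ with the law $2^{-y-1}$, $y\ge0$, gives $H(Y_i)\le(1+E\{Y_i\})\log2$. Hence
\begin{equation}\label{eq:crude}
C\le\big(n+E_m\max_jp_j'\big)\log2\le(n+E_m)\log2 .
\end{equation}

\begin{proposition}\label{prop:false}
Let $\lambda_0=0$ and $0<\alpha<1/3$.
\begin{enumerate}
\item[(a)] For every $m\ge2$ and all $n,t_b,c,M$, there is a spacing $\sigma_x$ for which all $p_{ij}$ are positive and $R_1(-1)>C$.
\item[(b)] For every $\theta<1$, there is a channel with $m=n=1$ for which $R_1(\theta)>C$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $\sigma_x$ increase to $t_b/(m-1)$. All $p_{ij}$ remain positive and $p_1^*=F(t_b)$ is constant, while $k_1\le p_{1,m-1}\to0$. Thus $R_1(-1)\to\infty$ by \eqref{eq:R}, and $C$ stays bounded by \eqref{eq:crude}.

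(b) Here $k_1=p_1^*=p$, where $p=F(T_s)$. Let $c\to\infty$, so that $p\to0$, and take $M=1/p$. Then $C\le(1+\alpha)\log2$ by \eqref{eq:crude}, whereas
\[
R_1(\theta)=L(1)-\delta(1)-1-\log\alpha+(1-\theta)\log(1/p)\to\infty.\qedhere
\]
\end{proof}

For a numerical instance of (b), take $p=0.01$, $M=100$ and $\mu=1$. Then $Z\approx1.4936$, $\alpha\approx0.2537$, $L(1)\approx-0.764$ and $\delta(1)\approx0.552$. The printed lower bound is $R_1(-1)\approx8.27$ nats, while \eqref{eq:crude} gives $C<0.87$ nats.

The term $-\log k$ comes from the proof of \cite[Lemma~2]{jtac}. There, the normalizing constant $k$ is dropped from the divergence between the input laws but kept in the divergence between the output laws. By part (b) with $\theta=0$, merely deleting the term does not repair the theorem.

The same defect affects \cite[Theorem~2]{jtac}. Each of its two rates is the sum of $\log\sum_j1/p_j'$, a nonnegative entropy, and a quantity depending only on $m$, $M$, $E_m$ and $\max_jp_j'=F(T_s)$. For $m\ge2$, let $(m-1)\sigma_x$ increase to $T_s$. Then $p_{m-1}'\to0$, so both rates tend to infinity, contrary to \eqref{eq:crude}.

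Finally, \cite[Theorem~3]{jtac} involves a constant $u$ that is to be fixed by normalizing the joint density $e^{-x^2/u}/(m\sqrt{\pi u})$. On the admissible inputs its total mass is $\frac12\erf(M/\sqrt u)<1$, and over all real $x$ its mass is $1$ for every $u$. Neither reading determines $u$, and we do not claim that bound.

\section{Conclusion}\label{sec:conclusion}
For zero background noise and $\alpha<1/3$, one backward channel and one second moment give a lower bound on the JTAC capacity that is at least as strong as the bound from the entropy method. It implies the first lower bound of \cite{jtac} after a change of sign, without which that bound is false in general. For positive noise and $\alpha\le1/2$, the upper bound of \cite{jtac} is correct and has a short direct proof. Our lower bound argument does not cover $\lambda_0>0$, because \eqref{eq:moment} would then contain the divergent term $\lambda_0E\{1/U\}/B$. We leave open whether an equally simple backward channel handles that case.

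\begin{thebibliography}{10}
\bibitem{survey}
A.~Gohari, M.~Mirmohseni, and M.~Nasiri-Kenari, ``Information theory of molecular communication: Directions and challenges,'' \emph{IEEE Trans. Mol. Biol. Multi-Scale Commun.}, vol.~2, no.~2, 2016.

\bibitem{aminian}
G.~Aminian, H.~Arjmandi, A.~Gohari, M.~Nasiri-Kenari, and U.~Mitra, ``Capacity of diffusion-based molecular communication networks over LTI-Poisson channels,'' \emph{IEEE Trans. Mol. Biol. Multi-Scale Commun.}, vol.~1, no.~2, pp.~188--201, 2015; arXiv:1410.3988.

\bibitem{farsad}
N.~Farsad, Y.~Murin, A.~W. Eckford, and A.~Goldsmith, ``Capacity limits of diffusion-based molecular timing channels with finite particle lifetime,'' \emph{IEEE Trans. Mol. Biol. Multi-Scale Commun.}, vol.~4, no.~2, pp.~88--106, 2018.

\bibitem{jtac}
F.~Mirkarimi, M.~Mirmohseni, and M.~Nasiri-Kenari, ``On the capacity of joint time and concentration modulation for molecular communications,'' arXiv:2006.13398, 2020.

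\bibitem{LM}
A.~Lapidoth and S.~M. Moser, ``On the capacity of the discrete-time Poisson channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~1, pp.~303--322, 2009.

\bibitem{martinez}
A.~Martinez, ``Achievability of the rate $\frac12\log(1+\varepsilon_s)$ in the discrete-time Poisson channel,'' arXiv:0809.3370, 2008.

\bibitem{fan}
L.~Fan, J.~Zou, J.~Gao, J.~Chen, and J.~Wang, ``Capacity, optimal inputs, and support transitions for the peak-constrained discrete-time Poisson channel,'' arXiv:2612.15358, 2026.

\bibitem{blahut}
R.~E. Blahut, ``Computation of channel capacity and rate-distortion functions,'' \emph{IEEE Trans. Inf. Theory}, vol.~18, no.~4, pp.~460--473, 1972.

\bibitem{BA}
D.~Barber and F.~Agakov, ``The IM algorithm: A variational approach to information maximization,'' in \emph{Advances in Neural Information Processing Systems 16}, 2003.

\bibitem{KT}
A.~Kolchinsky and B.~D. Tracey, ``Estimating mixture entropy with pairwise distances,'' \emph{Entropy}, vol.~19, no.~7, art.~361, 2017.
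\end{thebibliography}

\appendices
\section{Proof of Theorem~\ref{thm:joint}}
Let $X=MU$ with $U$ as in \eqref{eq:f}, and let $J$ be uniform and independent of $U$. By the chain rule,
\begin{equation}\label{eq:chain}
C\ge I(X,J;\mathbf Y)=I(X;\mathbf Y|J)+\log m-H(J|\mathbf Y).
\end{equation}

Step 1) Concentration: Given $J=j$ and $U$, the total count $\sum_iY_i$ is Poisson with mean $Mp_j'U$. It is a function of $\mathbf Y$, so \eqref{eq:scalar} gives
\[
I(X;\mathbf Y|J=j)\ge L(Mp_j'+1/\alpha).
\]

Step 2) Release time: We use a standard Bhattacharyya-type argument; compare \cite{KT}. Let $w_l(\mathbf y)=\prod_i\pi_{il}^{y_i/2}$, with $0^0=1$. Then $w_J(\mathbf Y)>0$ almost surely. The backward channel $w_j/\sum_lw_l$ and Jensen's inequality give
\[
H(J|\mathbf Y)\le E\Big\{\log\sum_l\frac{w_l(\mathbf Y)}{w_J(\mathbf Y)}\Big\}
\le\frac1m\sum_j\log\sum_lE\Big\{\frac{w_l(\mathbf Y)}{w_j(\mathbf Y)}\,\Big|\,J=j\Big\}.
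\]
A Poisson variable $N$ of mean $s$ satisfies $E\{z^N\}=e^{s(z-1)}$. Given $J=j$, the counts with $\pi_{ij}=0$ vanish, so
\[
E\Big\{\frac{w_l(\mathbf Y)}{w_j(\mathbf Y)}\,\Big|\,J=j,\,U\Big\}
=\prod_{i:\,\pi_{ij}>0}\exp\Big(MUp_{ij}\big(\sqrt{\pi_{il}/\pi_{ij}}-1\big)\Big)
=e^{-Mp_j'(1-\rho_{jl})U}.
\]
Since $E\{e^{-tU}\}=Z(\mu+t)/Z(\mu)$ for $t\ge0$, we obtain $H(J|\mathbf Y)\le\frac1m\sum_j\epsilon_j$. Substituting both steps into \eqref{eq:chain} proves the theorem. \hfill$\square$

\end{document}
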